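# A SHORT CONVERGENCE PROOF FOR AN APPROXIMATION METHOD FOR TRIPLE HIERARCHICAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari, Petruşel and Yao proved that their hybrid steepest-descent viscosity method converges strongly to the solution of a triple hierarchical variational inequality, assuming bounded iterates, suitable step sizes and a linear error bound for the underlying nonexpansive mapping. We give a short, self-contained proof of their full theorem. Both operators are evaluated at the projections of the iterates onto the fixed point set. This removes the lowest level of the hierarchy, and one inequality settles the other two. The proof uses neither Opial's condition nor the demiclosedness principle. It needs the middle operator only to be monotone and Lipschitzian, and the viscosity mapping only to be Lipschitzian. The two other convergence theorems of their paper follow from the same estimates.

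**Key Words and Phrases:** Triple hierarchical variational inequalities, hybrid steepest-descent method, nonexpansive mappings, error bounds, strong convergence.

**2020 Mathematics Subject Classification:** 49J40, 47H05, 47H09, 47J25.

## 1. Introduction and formulations

Throughout, $H$ is a real Hilbert space, $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T$, and $P_K$ is the metric projection onto a nonempty closed convex set $K$. An operator $A:H\to H$ is *$m$-strongly monotone* if $\langle Au-Av,u-v\rangle\ge m\|u-v\|^2$ for all $u,v$, and *monotone* if this holds with $m=0$. A $1$-Lipschitzian mapping is *nonexpansive*. We write
$$\mathrm{VI}(K,A):=\{w\in K:\langle Aw,p-w\rangle\ge0,\ \forall p\in K\}.$$

Yamada [11] designed the hybrid steepest-descent method for the case $K=\mathrm{Fix}(T)$, where $P_K$ may be hard to compute. Iterations with two vanishing parameters for such hierarchical problems were studied by Maingé and Moudafi [6], and later in [3, 7]. Iiduka [4, 5] formulated the following three-level problem.

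**Problem 1.1.** *Suppose that*

- (A1) *$A_1:H\to H$ is monotone and $L$-Lipschitzian;*
- (A2) *$A_2:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $\eta>0$;*
- (A3) *$T:H\to H$ is nonexpansive and $F:=\mathrm{Fix}(T)$ is nonempty;*
- (A4) *$S:=\mathrm{VI}(F,A_1)$ is nonempty.*

*Find $x^*\in\mathrm{VI}(S,A_2)$.*

In [2, 4, 5] the operator $A_1$ is $\alpha$-inverse-strongly monotone, that is, $\langle A_1u-A_1v,u-v\rangle\ge\alpha\|A_1u-A_1v\|^2$ with $\alpha>0$. This implies (A1) with $L=1/\alpha$.

Ceng, Ansari, Petruşel and Yao [2] added a Mann term and a viscosity term to Iiduka's iteration. Their main result [2, Theorem 3.1] assumes bounded iterates and seven conditions on the parameters. It gives a rate of asymptotic regularity and, under the error bound $\|x-Tx\|\ge r\operatorname{dist}(x,F)$, strong convergence to $x^*$.

Their convergence proof, modelled on [4], treats the levels one by one. Opial's condition places the weak cluster points in $F$, and a second estimate places them in $S$. A third estimate controls an inner product with $A_1x^*$ that is multiplied by an unbounded ratio of step sizes. A final recursion combines these facts. The same division appears in the analysis of a related trilevel method in $\mathbb R^n$ by Shafiei, Kungurtsev and Marecek [9, Lemmas 8, 9, 11 and Remark 13].

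In this paper we use the error bound at the start of the convergence proof. Let $\lambda_n$ and $s_n$ be the step sizes for $A_1$ and $A_2$. The error bound puts the iterate $x_n$ within $O(\lambda_n)$ of $p_n:=P_Fx_n$. Since the parameter conditions include $\lambda_n^2=o(s_n)$, both operators may be evaluated at $p_n$ at a negligible cost. Because $p_n$ lies in $F$, so do its weak cluster points, and the term containing $A_1$ has the right sign at $x^*$. The Opial argument and the third estimate are then unnecessary. The two remaining steps read one inequality, (3.6), first at scale $\lambda_n$ and then at scale $s_n$.

Theorem 3.1 below contains both [2, Theorem 3.1] and [2, Theorem 3.2]. Theorem 3.2 recovers [2, Theorem 3.3] and shows that the convergence hypothesis of that result forces $A_2x^*=0$.

## 2. Preliminaries

We take for granted Banach's contraction principle, the variational characterization of $P_K$, the weak closedness of closed convex sets, and the existence of weak cluster points of bounded sequences. The three lemmas below are standard, and we include their proofs. The first is a rough form of [11, Lemma 3.1], the second uses Minty's argument [8], and the third is found in Xu [10].

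**Lemma 2.1.** *If $A$ is $\ell$-Lipschitzian and $m$-strongly monotone with $m\ge0$, then $I-tA$ is $(1-mt+\ell^2t^2/2)$-Lipschitzian for every $t\ge0$.*

*Proof.* Expanding the square gives $\|(u-v)-t(Au-Av)\|^2\le c\|u-v\|^2$ with $c=1-2mt+\ell^2t^2$, and $\sqrt c\le(1+c)/2$. □

**Lemma 2.2.** *Under* (A1)–(A4), *the set $F$ is closed and convex,*
$$S=\{w\in F:\langle A_1p,p-w\rangle\ge0,\ \forall p\in F\},\tag{2.1}$$
*and Problem 1.1 has exactly one solution $x^*$.*

*Proof.* The set $F$ is closed by continuity. If $u$ lies on the segment joining $p,q\in F$, then $\|Tu-p\|\le\|u-p\|$ and $\|Tu-q\|\le\|u-q\|$. These two balls meet only at $u$, so $u\in F$.

In (2.1), monotonicity gives the inclusion $\subset$. For the converse, replace $p$ by $w+t(p-w)$, divide by $t$ and let $t\downarrow0$. Hence $S$ is closed and convex. The solutions of Problem 1.1 are the fixed points of $P_S(I-tA_2)$, which is a contraction for small $t>0$ by Lemma 2.1. □

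**Lemma 2.3.** *Let $a_n,\nu_n\ge0$, $\sum\nu_n<\infty$ and $\sum t_n=\infty$. If, for all large $n$, we have $0<t_n\le1$ and*
$$a_{n+1}\le(1-t_n)a_n+o(t_n)+\nu_n,$$
*then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, take $N$ so large that $\sum_{n\ge N}\nu_n\le\varepsilon$ and $a_{n+1}-\varepsilon\le(1-t_n)(a_n-\varepsilon)+\nu_n$ for $n\ge N$. By induction, $a_{n+1}\le2\varepsilon+a_N\prod_{k=N}^n(1-t_k)$, and the product tends to $0$. □

## 3. The iterative method for a single nonexpansive mapping

In this section (A1)–(A4) hold, and $f:H\to H$ is $\rho$-Lipschitzian for some $\rho\ge0$. In [2], $f$ is used as a contraction, and the step size $s_n$ is written as a product $\alpha_n\mu_n$.

**Algorithm 3.1** ([2]).

**Step 0.** Fix $x_0\in H$ and parameters $\lambda_n,s_n>0$ and $\beta_n,\gamma_n\ge0$ with $\theta_n:=1-\beta_n-\gamma_n\ge0$. Put $T_n:=T(I-\lambda_nA_1)$.

**Step 1.** For $n=0,1,2,\dots$, set
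$$y_n:=\beta_nx_n+\gamma_nf(x_n)+\theta_nT_nx_n,\qquad x_{n+1}:=y_n-s_nA_2y_n.$$

For a real sequence we write $\Delta c_n:=|c_n-c_{n-1}|$, and we put
$$\sigma_n:=\max\{s_{n-1},s_n\},\qquad \delta_n:=\Delta\lambda_n+\Delta s_n+\Delta\beta_n+\Delta\gamma_n.$$
All estimates are for large $n$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on a fixed test point $p$.

**Theorem 3.1.** *Let the sequence $\{y_n\}$ of Algorithm 3.1 be bounded, and suppose that*

- (C1) $\lambda_n\to0$, $\ s_n=o(\lambda_n)$, $\ \gamma_n+\lambda_n^2=o(s_n)$, $\ \sum s_n=\infty$ *and* $\limsup\beta_n<1$;
- (C2) $\Delta\lambda_n/\lambda_n=o(\sigma_n)$ *and* $(\Delta s_n+\Delta\beta_n+\Delta\gamma_n)/\lambda_n\le o(\sigma_n)+\nu_n$, *where $\nu_n\ge0$ and $\sum\nu_n<\infty$.*

*Then:*

- (a) *$\{x_n\}$, $\{A_1x_n\}$ and $\{A_2y_n\}$ are bounded;*
- (b) *$\|x_{n+1}-x_n\|=o(\lambda_n)$, $\ \|x_n-y_n\|=o(\lambda_n)$ and $\|x_n-Tx_n\|=O(\lambda_n)$, so that $\|x_n-Tx_n\|\to0$;*
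- (c) *if there is $r>0$ with $\|x_n-Tx_n\|\ge r\operatorname{dist}(x_n,F)$ for all large $n$, then $x_n\to x^*$ strongly.*

*Proof.* (a) This follows from $x_{n+1}=y_n-s_nA_2y_n$, because Lipschitzian mappings are bounded on bounded sets.

(b) Write $x_{n+1}=G_nx_n$, where
$$G_n:=(I-s_nA_2)Y_n,\qquad Y_n:=\beta_nI+\gamma_nf+\theta_nT_n.$$
By Lemma 2.1, applied to $A_2$ and to $A_1$, the Lipschitz constant of $G_n$ is at most
$$\big(1-\eta s_n+\tfrac12\kappa^2s_n^2\big)\big(1+\rho\gamma_n+\tfrac12L^2\lambda_n^2\big)=1-\eta s_n+o(s_n)\le1-\tfrac12\eta s_n.\tag{3.1}$$
The definitions also give
$$\begin{aligned}
\|Y_nx-Y_{n-1}x\|&\le\Delta\beta_n\|x-T_nx\|+\Delta\gamma_n\|f(x)-T_nx\|+\Delta\lambda_n\|A_1x\|,\\
\|G_nx-G_{n-1}x\|&\le(1+\kappa s_n)\|Y_nx-Y_{n-1}x\|+\Delta s_n\|A_2Y_{n-1}x\|.
\end{aligned}$$
So, by (a), there is a constant $M$ with $\|G_nx_k-G_{n-1}x_k\|\le M\delta_n$ for all $n$ and $k$.

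Let $d_n:=\|x_{n+1}-x_n\|=\|G_nx_n-G_{n-1}x_{n-1}\|$. Apply the triangle inequality through $G_nx_{n-1}$ if $s_n\ge s_{n-1}$, and through $G_{n-1}x_n$ otherwise. This yields
$$d_n\le\big(1-\tfrac12\eta\sigma_n\big)d_{n-1}+M\delta_n.\tag{3.2}$$
By (C2) we have $\lambda_{n-1}/\lambda_n=1+o(\sigma_n)$, and therefore
$$\frac{d_n}{\lambda_n}\le\big(1-\tfrac14\eta\sigma_n\big)\frac{d_{n-1}}{\lambda_{n-1}}+o(\sigma_n)+M\nu_n.$$
Lemma 2.3 gives $d_n=o(\lambda_n)$. Hence $\|x_n-y_n\|\le d_n+s_n\|A_2y_n\|=o(\lambda_n)$.

Finally, $\theta_n(T_nx_n-x_n)=y_n-x_n-\gamma_n(f(x_n)-x_n)$, so
$$\|x_n-Tx_n\|\le\frac{\|x_n-y_n\|+\gamma_n\|f(x_n)-x_n\|}{\theta_n}+\lambda_n\|A_1x_n\|.\tag{3.3}$$
This is $O(\lambda_n)$, since $\gamma_n=o(\lambda_n)$ and $\liminf\theta_n>0$.

(c) Put $p_n:=P_Fx_n$. By (b) and the error bound, both $x_n$ and $y_n$ are within $O(\lambda_n)$ of $p_n$.

(I) *The basic inequality.* Fix $p\in F$. Convexity of $\|\cdot\|^2$, together with $\|T_nx_n-p\|\le\|x_n-p-\lambda_nA_1x_n\|$, gives
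$$\|y_n-p\|^2\le\|x_n-p\|^2-2\theta_n\lambda_n\langle A_1x_n,x_n-p\rangle+O(\gamma_n+\lambda_n^2).\tag{3.4}$$
Moreover,
$$\|x_{n+1}-p\|^2=\|y_n-p\|^2-2s_n\langle A_2y_n,y_n-p\rangle+O(s_n^2).\tag{3.5}$$
The functions $u\mapsto\langle A_iu,u-p\rangle$ are Lipschitzian on bounded sets. Replacing $x_n$ and $y_n$ by $p_n$ in the two inner products therefore costs $O(\lambda_n^2+s_n\lambda_n)=o(s_n)$. Adding (3.4) and (3.5), we obtain
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\big\langle\theta_n\lambda_nA_1p_n+s_nA_2p_n,\ p_n-p\big\rangle+o(s_n).\tag{3.6}$$

(II) *Scale $\lambda_n$.* The two squared norms in (3.6) differ by $O(d_n)=o(\lambda_n)$, and $s_n=o(\lambda_n)$. Dividing by $2\theta_n\lambda_n$ and using monotonicity, we get
$$\langle A_1p,p_n-p\rangle\le\langle A_1p_n,p_n-p\rangle\le o(1)\qquad\text{for each }p\in F.$$
Every weak cluster point of the bounded sequence $\{p_n\}\subset F$ lies in $F$, and hence in $S$ by (2.1). Since $x^*\in\mathrm{VI}(S,A_2)$, it follows that
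$$\liminf_{n\to\infty}\langle A_2x^*,p_n-x^*\rangle\ge0.$$

(III) *Scale $s_n$.* Take $p=x^*$. Since $p_n\in F$, (2.1) gives $\langle A_1p_n,p_n-x^*\rangle\ge0$. By strong monotonicity and (II),
$$\langle A_2p_n,p_n-x^*\rangle\ge\eta\|p_n-x^*\|^2+\langle A_2x^*,p_n-x^*\rangle\ge\eta\|x_n-x^*\|^2-o(1).$$
Thus (3.6) becomes
$$\|x_{n+1}-x^*\|^2\le(1-2\eta s_n)\|x_n-x^*\|^2+o(s_n),$$
and $x_n\to x^*$ by Lemma 2.3. □

We now check that the hypotheses of [2] are special cases of ours.

**Corollary 3.1** ([2, Theorems 3.1 and 3.2]). *Let $\{y_n\}$ be bounded, and let*
$$\lambda_n\to0,\qquad \frac{s_n}{\lambda_n}\to0,\qquad\frac{\lambda_n\beta_n+\gamma_n+\lambda_n^2}{s_n}\to0.$$
*Suppose also that either*
$$\sum\gamma_n=\infty,\quad\frac{\Delta(1/\lambda_n)}{\gamma_{n-1}}\to0,\quad\frac1{\lambda_n}\Big|1-\frac{\gamma_n}{\gamma_{n-1}}\Big|\to0,\quad\sum\frac{\Delta\beta_n+\Delta s_n}{\lambda_n}<\infty,\tag{3.7}$$
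*with all $\gamma_n>0$, or*
$$\sum s_n=\infty,\quad\frac{\Delta(1/\lambda_n)}{s_n}\to0,\quad\frac1{\lambda_n}\Big|1-\frac{s_{n-1}}{s_n}\Big|\to0,\quad\sum\frac{\Delta\beta_n+\Delta\gamma_n}{\lambda_n}<\infty.\tag{3.8}$$
*Then* (a), (b) *and* (c) *of Theorem 3.1 hold. In particular, $x_n\to x^*$ if there is $r>0$ with $\|x-Tx\|\ge r\operatorname{dist}(x,F)$ for all $x\in H$.*

*Proof.* We have $\beta_n=(\lambda_n\beta_n/s_n)(s_n/\lambda_n)\to0$. Since $\gamma_n=o(s_n)$, the series $\sum s_n$ diverges in both cases. This gives (C1).

Both $\gamma_{n-1}$ and $s_n$ are $O(\sigma_n)$. So the second condition in either list gives $\Delta\lambda_n/\lambda_n=\lambda_{n-1}\Delta(1/\lambda_n)=o(\sigma_n)$. The third gives $\Delta\gamma_n/\lambda_n=o(\sigma_n)$ under (3.7), and $\Delta s_n/\lambda_n=o(\sigma_n)$ under (3.8). Taking for $\nu_n$ the terms of the last series gives (C2). □

**Remark 3.1.** The recursion for $d_n/\lambda_n$, expansions such as (3.4), and the division by $\lambda_n$ followed by Minty's argument are taken from [2], which follows [4]. Error bounds were already used for hierarchical iterations in [6]. The projection $P_F$ also occurs in [2], where it serves to estimate the single inner product containing $A_1x^*$. The change made here is to run the whole of (c) on the projected sequence.

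Up to its error term, (3.6) is the usual estimate for the two-level scheme $u_{n+1}=P_F(u_n-\theta_n\lambda_nA_1u_n-s_nA_2u_n)$. This is an iterative regularization method of the type introduced by Bakushinskii and Polyak [1].

**Remark 3.2.** By (3.1), the contraction supplied by $A_2$ absorbs any expansion caused by $A_1$ or $f$. This is why $A_1$ need not be inverse-strongly monotone and $f$ need not be a contraction.

The parameter range is also larger than in [2]. Conditions (C1) and (C2) hold for $\lambda_n=(n+1)^{-a}$, $s_n=(n+1)^{-b}$, $\gamma_n=0$ and constant $\beta_n\in[0,1)$ whenever $0<a<b<\min\{2a,1\}$. For these $\lambda_n$ and $s_n$, the hypotheses of Corollary 3.1 force $a+b<1$ and $\beta_n\to0$.

The last theorem of [2] concerns the opposite regime $\lambda_n\le s_n$ and assumes no error bound. Here the limit can be identified directly, without weak convergence.

**Theorem 3.2** (cf. [2, Theorem 3.3]). *Let $\{y_n\}$ be bounded, and suppose that*
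$$\sum\gamma_n=\infty,\quad\beta_n+\gamma_n\to0,\quad s_n\to0,\quad\sum\delta_n<\infty,\quad\gamma_n=o(\lambda_n),\quad\lambda_n\le s_n.$$
*Then:*

- (a) *$\{x_n\}$, $\{A_1x_n\}$ and $\{A_2y_n\}$ are bounded;*
- (b) *$\|x_n-y_n\|\to0$ and $\|x_n-Tx_n\|\to0$;*
- (c) *if $\|x_n-y_n\|=o(\lambda_n)$, then $x_n\to x^*$ strongly, and moreover $A_2x^*=0$.*

*Proof.* (a) The argument is the same as in Theorem 3.1.

(b) The hypotheses give $\sum s_n=\infty$, $\lambda_n\to0$, $\theta_n\to1$ and $\gamma_n+\lambda_n^2=o(s_n)$. As $s_n\to0$, the derivations of (3.1)–(3.4) remain valid. By (3.2) and Lemma 2.3, $d_n\to0$. Hence $\|x_n-y_n\|\le d_n+O(s_n)\to0$, and (3.3) gives $\|x_n-Tx_n\|\to0$.

(c) For small $t>0$, the contraction $I-tA_2$ has a fixed point $z$, so $A_2z=0$. By Lemma 2.1 and $\|x_n-y_n\|=o(s_n)$,
$$\|x_{n+1}-z\|\le\big(1-\tfrac12\eta s_n\big)\|y_n-z\|\le\big(1-\tfrac12\eta s_n\big)\|x_n-z\|+o(s_n).$$
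So $x_n\to z$ by Lemma 2.3, and $z\in F$ by (b). Dividing (3.4) by $\lambda_n$ and letting $n\to\infty$ gives $\langle A_1z,z-p\rangle\le0$ for every $p\in F$. Thus $z\in S$. Since $A_2z=0$, the point $z$ solves Problem 1.1, and $z=x^*$. □
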